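# Stable Schedules for Performative Reinforcement Learning in Gradually Shifting Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning (RL) agent that is deployed repeatedly can change its environment, and the change may build up over many rounds. Existing guarantees for this setting leave an error proportional to the agent's accumulated influence. We show that the error can be reduced to the influence of a *single* deployment if the learner outputs a finite schedule of policies and loops it. Our algorithm, *Rehearsed Repeated Retraining* (RRR), uses no regularization, allows discontinuous responses, and works with one sample per deployment. It gathers data by replaying earlier deployments, which brings back the environment they produced. We also prove lower bounds for all learners with polynomial resources. Up to logarithmic factors, they match RRR in the attainable error, the number of retrainings, and the trade-off between deployments and samples per deployment. Error $\delta$ takes order $\delta^{-2}$ retrainings and, when samples per deployment are scarce, order $\delta^{-5}$ samples. The number of deployments jumps at a critical sample size.

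## 1 Introduction

A deployed model often changes the data it later sees (Perdomo et al., 2020). In performative RL, the deployed policy changes the rewards and transitions of a Markov decision process (MDP), and the learner seeks a *stable* policy: one that is optimal in the MDP it induces (Mandal et al., 2023).

Rank et al. (2024) extended this framework to environments that adapt gradually. They separate the effect $\iota$ of one deployment from the fraction $\epsilon$ of an effect that survives into the next round. The environment thus remembers about $\tau$ rounds, and the learner's accumulated influence is $\kappa$, where
$$\tau=\frac1{1-\epsilon},\qquad \kappa=\iota\tau .$$
They analyze repeated retraining (RR), a delayed version (DRR), and a version that mixes samples from several rounds (MDRR). They compare these by approximation quality, number of retrainings, and samples per deployment.

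All three guarantees require regularization of order at least $\kappa$, and the resulting bound on suboptimality has the same order. But any two environments that arise in the long run are within $\kappa$ of each other, so training just once already gives error $O(\kappa)$. The main question is therefore open: how far below $\kappa$ can a learner get, and at what cost?

We answer it by keeping the two purposes of stability, that retraining ends and that the deployed policy is nearly optimal where it is deployed, while allowing the learner to cycle through several policies.

**Table 1: Overview of the results.** Here $\delta$ is the error, $m$ the number of samples per deployment, $S$ the number of states, $B$ the overlap parameter, and $m^*=SB\iota/\delta^3$. Logarithms and the discount factor are suppressed. Theorems 1 and 3 give the conditions.

| | attainable error | #retrainings | #deployments, $m\gtrsim m^*$ | #deployments, $m\lesssim m^*$ |
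|---|---|---|---|---|
| RRR | $\iota$ | $\kappa^2/\delta^2$ | $\tau\kappa/\delta$ | $SB\kappa^3/(m\delta^5)$ |
| Lower bound, any schedule | $\iota$ | $\kappa^2/\delta^2$ | $\tau\kappa/\delta$ | $SB\kappa^3/(m\delta^5)$ |
| Lower bound, one policy | $\kappa$ | | | |

**Contributions.**

- *Framework:* Stable schedules, a generalization of stable policies. They improve the attainable error by a factor of $1/(1-\epsilon)$, up to logarithms.
- *Algorithm:* RRR, which pools samples across replays of the same deployments. It can collect arbitrarily many samples without accumulating bias from drift.
- *Characterization results:* Matching lower bounds for the three metrics of Rank et al. The $\delta^{-5}$ bound also applies to learners that retrain in every round and are judged by their dynamic regret, so it does not depend on our solution concept.

### 1.1 Related Work

**Performative Prediction.** Brown et al. (2022) introduced the stateful setting and proved convergence under weak feedback. Under strong feedback, finding one stable model is PPAD-hard and takes exponentially many queries (Anagnostides et al., 2026). Farina and Perdomo (2026a) avoid this barrier with mixtures produced by no-regret algorithms, also in stateful environments. A stable mixture competes with one fixed model, whereas a stable schedule competes with the best policy of each round. Farina and Perdomo (2026b) minimize deployments for stateless mixtures and leave the stateful case open.

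**Performative RL.** Mandal (2026) shows that globally stable mixtures need not exist in stateless performative RL. His global guarantee has an unavoidable floor proportional to the range of the induced transition kernels, which plays the role of $\kappa$. Gradual adaptation is what allows us to get below this scale.

**Non-stationary RL.** Under exogenous drift of $\iota$ per round, the optimal average dynamic regret scales as $\iota^{1/3}$ (Besbes et al., 2014; Wei and Luo, 2021). Our threshold $m^*$ is the point at which such tracking reaches error $\delta$. Drift caused by the learner can be reproduced, and we determine how long it takes to profit from this.

**Techniques.** Contracting systems follow periodic inputs (Lohmiller and Slotine, 1998), and suitable action sequences act as approximate resets (Even-Dar et al., 2005). Freezing earlier policies while training the next one is the forward training of Ross and Bagnell (2010). Our retraining step adapts the pessimistic value iteration of Rashidinejad et al. (2021). The lower bound uses a chain of hidden random keys, as in Woodworth and Srebro (2016), and a heavy-path construction related to private interior-point algorithms (Kaplan et al., 2020).

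## 2 Preliminaries

**Markov Decision Processes.** Fix $S$ states, $A$ actions, a discount factor $\gamma$ and an initial distribution. An environment is a pair $M=(P,r)$ with rewards in $[0,1]$. Values and occupancy measures are multiplied by $1-\gamma$, so that $V^\pi_M\in[0,1]$. Define
$$\operatorname{gap}(\pi,M)=\max_{\pi'}V_M^{\pi'}-V_M^\pi,$$
$$\operatorname{dist}(M,M')=\max_{s,a}\Big\{|r(s,a)-r'(s,a)|+\tfrac{\gamma}{1-\gamma}\operatorname{TV}\big(P(\cdot|s,a),P'(\cdot|s,a)\big)\Big\}.$$
Let $\mathcal T_MV(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')$. For $V$ with entries in $[0,1]$ we have $|\mathcal T_MV-\mathcal T_{M'}V|\le(1-\gamma)\operatorname{dist}(M,M')$. Values are therefore 1-Lipschitz in $M$, and gaps are 2-Lipschitz.

A *response model* assigns an environment $M(h)$ to each finite sequence $h$ of policies. In round $t$ the learner deploys $\pi_t$ and faces $M_t=M(\pi_1,\dots,\pi_t)$. We write $\pi^k$ for $k$ consecutive copies of $\pi$.

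**Solution Concept.**

**Definition 1 (Stable schedule).** A *schedule* is a finite sequence of policies. It is *$\delta$-stable* if deploying it cyclically gives
$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\operatorname{gap}(\pi_t,M_t)\le\delta .$$

For a schedule of length one, this says that the policy is $\delta$-optimal in its limiting MDP, which is the usual unregularized notion of stability. We count one retraining for each policy that the learner computes.

**Sensitivity Assumption.** Fix $\iota>0$, $\epsilon\in(0,1)$ and $C_0\ge1$.

**Assumption 1 (fading influence).** For all $h=(\pi_1,\dots,\pi_t)$ and $h'=(\pi'_1,\dots,\pi'_{t'})$, with $u=\min(t,t')$,
$$\operatorname{dist}(M(h),M(h'))\le\iota\sum_{j=0}^{u-1}\epsilon^j\,\mathbb 1\{\pi_{t-j}\neq\pi'_{t'-j}\}+C_0\epsilon^u .$$

**Assumption 2 (gradual shift).** Along every sequence of deployments, $\operatorname{dist}(M_t,M_{t-1})\le\iota$.

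Neither assumption requires continuity in the policy or a small $\kappa$. The sensitivity assumption of Rank et al. implies Assumption 1. Both assumptions hold when a $1-\epsilon$ fraction of a population responds in each round, however it responds (Appendix A). Assumption 1 also makes Definition 1 independent of what was deployed before the loop.

**Sample Generation Model.** After history $h$, the learner receives $m$ independent tuples $(s,a,r,s')$. The pair $(s,a)$ is drawn from a distribution $\xi(h)$, and $r,s'$ come from $M(h)$. Sampling is *on-policy* if $\xi(h)$ is the occupancy measure of the deployed policy in $M(h)$. For each $M$, fix an optimal deterministic policy and let $d^*_M$ be its occupancy measure.

**Assumption 3 (overlap).** We have $d^*_{M(h')}\le B\,\xi(h)$ whenever $\operatorname{dist}(M(h),M(h'))\le\delta$. *Full overlap* requires this for all $h$. *Probing overlap* requires it only when $h$ ends with one known policy $\pi^e$.

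Like the overlap condition of Rank et al., full overlap concerns every deployed policy. It is natural when samples come from a randomized holdout group. Probing overlap is the weaker condition suited to on-policy data.

The learner knows $\iota,\epsilon,C_0$ and $B$. The notation $\tilde O$ hides logarithms and powers of $1/(1-\gamma)$.

## 3 Rehearsed Repeated Retraining (RRR)

A newly trained policy stays $\delta$-optimal for about $k=\delta/\iota$ rounds. Retraining every $k$ rounds therefore tracks the environment. However, this process need not converge, and $k$ rounds may supply too few samples.

Fading influence resolves both problems. A learner that replays its recent deployments meets nearly the same environments again and can sample them again. A learner that loops a long recording pays a total of $O(\kappa\tau)$ each time the loop restarts, which is small on average once the recording has length $\kappa\tau/\delta$.

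**Algorithm 1: Rehearsed Repeated Retraining**

> **Input:** block length $k$, replay length $b$, number of passes $R$, number of retrainings $K$.
>
> 1. Pick any policy $\pi_0$. Set $\omega_0=\pi_0^{\,b+k}$ and deploy $\omega_0$.
> 2. For $i=1,\dots,K$:
>    - (a) Let $F$ be the samples of the last $k$ rounds.
>    - (b) Repeat $R-1$ times: deploy the last $b+k$ entries of $\omega_{i-1}$, and add the samples of the last $k$ rounds to $F$.
>    - (c) Compute $\pi_i$ from $F$ by pessimistic value iteration (Lemma 1).
>    - (d) Set $\omega_i=(\omega_{i-1},\pi_i^k)$ and deploy $\pi_i$ for $k$ rounds.
> 3. Return $\sigma=(\pi_1^k,\dots,\pi_K^k)$.

**Theorem 1 (informal, details in Appendix B).** Suppose Assumptions 1 and 2 and full overlap hold, and let $20\iota\le\delta\le\min(\kappa,1)$. For every $m\ge1$, RRR returns a $\delta$-stable schedule with probability at least $1-p$ after $O(\kappa^2/\delta^2)$ retrainings. For a threshold $\bar m=\tilde O(m^*)$, the number of deployments is
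$$\tilde O\Big(\frac{\tau\kappa}{\delta}\Big)\ \text{ if } m\ge\bar m,\qquad\qquad \tilde O\Big(\frac{SB\kappa^3}{m\delta^5}\Big)\ \text{ if } m<\bar m .$$

The gap is in fact at most $\delta$ in every round of the loop, except for the first $O(\tau\log(2\kappa/\delta))$ rounds of each period.

### 3.1 On-Policy Samples

The *probing variant* of RRR builds $\omega_i$ in the same way, but its only deployments are the following. In iteration $i$ it repeats $R$ times: deploy the last $b$ entries of $\omega_{i-1}$, then deploy $\pi^e$ for $k$ rounds. The samples of these probing rounds form $F$.

**Theorem 2 (informal, details in Appendix B).** Suppose Assumption 1 and probing overlap hold, and let $20\iota\le\delta\le\min(\kappa,1)$. With probability at least $1-p$, the probing variant returns a $\delta$-stable schedule using

- $O(\kappa^2/\delta^2)$ retrainings and $\tilde O\big(\tau\kappa^2/\delta^2+SB\kappa^3/(m\delta^5)\big)$ deployments, if Assumption 2 holds;
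- $O(\tau\kappa/\delta)$ retrainings and $\tilde O\big(\frac{\tau^2\kappa}{\delta}(1+\frac{SB}{m\delta^2})\big)$ deployments, without Assumption 2.

The second case applies to the sensitivity assumption and sample model of Rank et al. It removes the factor $1/(1-\epsilon)$ from their error, even with $m=1$.

## 4 Lower Bounds

**Theorem 3 (informal, details in Appendix C).** Let $\gamma=1/2$, $\kappa\le1$, $A\ge8$ and $B=2A$. Consider randomized learners that use at most $Q\ge\tau$ rounds and output at most $Q$ distinct policies, and let $S\ge\operatorname{polylog}Q$. The following hold in the worst case under Assumptions 1–3, up to factors polylogarithmic in $Q$.

1. Finding a $\delta$-stable schedule requires $\delta\gtrsim\iota$ and $\kappa^2/\delta^2$ retrainings.
2. For $\delta\lesssim\kappa$, it requires $\tau\kappa/\delta$ deployments.
3. If also $m\lesssim m^*$, it requires $SB\kappa^3/(m\delta^5)$ deployments.
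4. Item 3 also holds for learners that retrain freely and only need average gap $\delta$ over the second half of a run of at least $2\tau$ rounds.
5. The schedule found has a round with gap $\gtrsim\kappa$ in every late period.

By item 5, a single policy cannot get substantially below $\kappa$ with polynomial resources. Neither can a schedule that must be good in *every* round. The short lapse at the start of RRR's loop is therefore unavoidable.

Theorems 1 and 3 also reveal a jump. Somewhat above $m^*$, order $\tau\kappa/\delta$ deployments suffice. Somewhat below it, order $\tau\kappa^2/\delta^2$ are necessary. A polylogarithmic change in $m$ changes the number of deployments by a factor of about $\kappa/\delta$.

The hard environment rewards a sequence of hidden action patterns and reveals new ones as the learner adopts old ones. Reusing a policy is costly, so the learner must keep advancing. Some patterns appear only faintly and briefly, and the learner must wait about $\tau$ rounds to see one again.

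## 5 Conclusion

In a gradually shifting environment, schedules reduce the attainable error from the accumulated influence of the learner to the influence of one deployment. RRR does so at a nearly optimal cost.

Our bounds concern stability and do not imply performative optimality. We have not optimized logarithms or the dependence on $\gamma$. Under probing overlap alone and with $m\gg m^*$, the deployment bounds still differ by up to a factor of $\kappa/\delta$.

# Appendix

## A Examples for Assumptions 1 and 2

**The model of Rank et al.** There, $M_t$ is a function of $\pi_t$ and $M_{t-1}$. Write $\varrho(M,M')=\|P-P'\|_2+\|r-r'\|_2$. Their sensitivity assumption, with parameters $\iota'$ and $\epsilon$, gives
$$\varrho(M_t,M'_{t'})\le\iota'\|d-d'\|_2+\epsilon\,\varrho(M_{t-1},M'_{t'-1}),$$
where $d,d'$ are unnormalized occupancy measures that parameterize the two deployed policies. We have $\|d-d'\|_2\le 2/(1-\gamma)$, $\varrho\le3\sqrt{SA}$, and $\operatorname{dist}\le\frac{\sqrt S}{1-\gamma}\varrho$. Unrolling the recursion gives Assumption 1 with
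$$\iota=\frac{2\sqrt S\,\iota'}{(1-\gamma)^2},\qquad C_0=\frac{3S\sqrt A}{1-\gamma}.$$
Assumption 2 also holds if $\iota$ is raised to at least $\sqrt S\,\mathrm d_{P,r}/(1-\gamma)$, where $\mathrm d_{P,r}$ is their bound on the change in one round.

**Populations with inertia.** Let $M_t=\epsilon M_{t-1}+(1-\epsilon)M^\circ(\pi_t)$ for an arbitrary map $M^\circ$. The distance $\operatorname{dist}$ comes from a norm, and the set of environments has diameter at most $1/(1-\gamma)$. Both assumptions therefore hold with $\iota=(1-\epsilon)/(1-\gamma)$ and $C_0=1/(1-\gamma)$.

## B Proofs for RRR (Theorems 1 and 2)

Let $20\iota\le\delta\le\min(\kappa,1)$ and $\eta=\delta/20$. For an integer $1\le k\le\eta/\iota$, set
$$b=\Big\lceil\tau\ln\frac{\kappa+C_0}{\eta}\Big\rceil,\qquad K=\Big\lceil\frac{\kappa\tau}{k\eta}\Big\rceil,\qquad R=\Big\lceil\frac{n_0}{mk}\Big\rceil .$$
Here $n_0=n(2\eta,p/K)=\tilde O(SB/\delta^2)$ is the sample size in Lemma 1 below.

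**Theorem 4.** Suppose Assumption 1 holds, together with one of the following.

- (i) Assumption 2 and full overlap hold, and Algorithm 1 is run.
- (ii) Probing overlap holds, the probing variant is run, and either $k=1$ or Assumption 2 holds.

Loop $\sigma$ after learning ends. With probability at least $1-p$, the gap at position $j$ of every period is at most $14\eta+2\kappa\epsilon^j$. On this event, the average gap over any $N\ge Kk$ consecutive rounds of the loop is at most $\delta$.

We first derive Theorems 1 and 2. Take $k=\lfloor\eta/\iota\rfloor\le\tau$. Then $K=O(\kappa^2/\delta^2)$ and $Kk=O(\tau\kappa/\delta)$. Algorithm 1 uses
$$b+k+Kk+K(R-1)(b+k)$$
rounds. Put $\bar m=n_0/k$. If $m\ge\bar m$, then $R=1$. Otherwise $R\le2\bar m/m$, and the total is $\tilde O(K\tau\bar m/m)=\tilde O(SB\kappa^3/(m\delta^5))$. The probing variant uses $KR(b+k)$ rounds. The same $k$ gives the first case of Theorem 2, and $k=1$ gives the second.

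*Proof of Theorem 4.* If $h$ and $h'$ have length at least $b$ and share their last $j$ entries, Assumption 1 gives
$$\operatorname{dist}(M(h),M(h'))\le\kappa\epsilon^j+C_0\epsilon^b. \tag{1}$$
The right side is at most $\kappa\epsilon^j+\eta$ in general, and at most $\eta$ if $j\ge b$.

Define a reference environment $\bar M_i=M(\omega_{i-1})$ in case (i), and $\bar M_i=M(\omega_{i-1},\pi^e)$ in case (ii).

*The samples come from near $\bar M_i$.* In case (i), the history of a round contributing to $F$ shares its last $b$ entries with a prefix of $\omega_{i-1}$ that omits fewer than $k$ entries. In case (ii), it shares them with $(\omega_{i-1},(\pi^e)^g)$ for some $1\le g\le k$. By (1) and at most $k-1$ uses of Assumption 2, its environment is within $2\eta$ of $\bar M_i$. Overlap therefore applies to this round and $\bar M_i$.

Condition on everything up to the computation of $\pi_{i-1}$. The deployments that produce $F$ are then fixed, so its $Rmk\ge n_0$ samples are independent. Lemma 1 and a union bound show that, with probability at least $1-p$,
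$$\operatorname{gap}(\pi_i,\bar M_i)\le8\eta\quad\text{for all } i. \tag{2}$$

*The loop returns to near $\bar M_i$.* Consider position $j=(i-1)k+g$ with $1\le g\le k$, and let $M'=M(\omega_{i-1},\pi_i^g)$. In case (i), $\operatorname{dist}(M',\bar M_i)\le\iota g\le\eta$. In case (ii), comparing both with $M(\omega_{i-1},\pi_i)$ gives
$$\operatorname{dist}(M',\bar M_i)\le\iota(g-1)+(\iota+C_0\epsilon^b)\le2\eta .$$
At position $j$, the actual history shares its last $j$ entries with $(\omega_{i-1},\pi_i^g)$. By (1), the actual environment is within $3\eta+\kappa\epsilon^j$ of $\bar M_i$. With (2), the gap is at most $14\eta+2\kappa\epsilon^j$.

Among $N\ge Kk$ consecutive rounds, each position occurs at most $2N/(Kk)$ times. The average gap is thus at most $14\eta+4\kappa\tau/(Kk)\le18\eta\le\delta$. ∎

The proof used the following version of pessimistic value iteration, which tolerates drift.

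**Lemma 1.** Let $\zeta\in(0,1/2]$, $p\in(0,1)$, and
$$G=\Big\lceil\frac{\ln(1/\zeta)}{1-\gamma}\Big\rceil,\qquad\Lambda=\ln\frac{4GSA}{p},\qquad n(\zeta,p)=\Big\lceil\frac{32\,G\Lambda^2SB}{(1-\gamma)^2\zeta^2}\Big\rceil .$$
Suppose we have $n\ge n(\zeta,p)$ independent samples. Sample $j$ has $(s,a)\sim\xi_j$ with $d^*_M\le B\xi_j$, and comes from a fixed environment within distance $\zeta$ of $M$. Then a polynomial-time algorithm returns $\hat\pi$ with $\operatorname{gap}(\hat\pi,M)\le4\zeta$ with probability at least $1-p$.

*Proof.* Assign each sample independently and uniformly to one of $G$ groups. Let $N_g(s,a)$ be the counts in group $g$, and let $\Gamma_g(s,a)=\sqrt{\Lambda/\max(1,N_g(s,a))}$. Start with $V_0=0$ and any deterministic $\hat\pi$.

For $g=1,\dots,G$, average $(1-\gamma)r+\gamma V_{g-1}(s')$ over the samples of group $g$ at $(s,a)$, with an empty average equal to zero. Subtract $\Gamma_g(s,a)+(1-\gamma)\zeta$ to obtain $Q_g(s,a)$. Set $V_g(s)=\max\{V_{g-1}(s),\max_aQ_g(s,a)\}\in[0,1]$. Whenever this strictly increases the value at $s$, set $\hat\pi(s)$ to a maximizing action.

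Condition on the groups, on all sampled pairs $(s,a)$, and on the outcomes in earlier groups. By Hoeffding's inequality, each $(g,s,a)$ satisfies
$$\mathcal T_MV_{g-1}-2\Gamma_g-2(1-\gamma)\zeta\le Q_g\le\mathcal T_MV_{g-1} \tag{3}$$
except with probability $2e^{-2\Lambda}$. If $N_g(s,a)=0$, then (3) holds because $\Gamma_g\ge1$.

Let $\pi^*$ be the fixed optimal policy and $d^*(s)$ its state occupancy. The mean of $N_g(s,\pi^*(s))$ is at least $nd^*(s)/(BG)$. Hence
$$\max\{1,N_g(s,\pi^*(s))\}\ge\frac{n\,d^*(s)}{8\Lambda BG} \tag{4}$$
except with probability $e^{-\Lambda}$. This is trivial if the right side is at most 1, and follows from a Chernoff bound otherwise. All instances of (3) and (4) hold together with probability at least $1-p$.

The values $V_g$ increase with $g$, so the upper bound in (3) gives $V_G(s)\le\mathcal T_MV_G(s,\hat\pi(s))$ for all $s$. Thus $V_G$ is a pointwise lower bound on the value of $\hat\pi$. Unrolling the lower bound in (3) along a trajectory $s_0,s_1,\dots$ of $\pi^*$ gives
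$$\operatorname{gap}(\hat\pi,M)\le\gamma^G+2\zeta+2\sum_{i=0}^{G-1}\gamma^i\,\mathbb E\,\Gamma_{G-i}(s_i,\pi^*(s_i)).$$
By (4), the last term is at most $\frac{2\Lambda}{1-\gamma}\sqrt{8BG/n}\,\sum_s\sqrt{d^*(s)}\le\zeta$. Also $\gamma^G\le\zeta$. ∎

## C Proof of the Lower Bounds (Theorem 3)

### C.1 Formal Statement

Let $\gamma=1/2$ and $\kappa\le1$. Fix an integer $Q\ge\tau$, put $D=2\lceil\log_2(4Q)\rceil$, and assume $S\ge32D^3$ and $A\ge8$.

Let $\mathcal E$ be the class of response models that satisfy Assumptions 1 and 2 with $C_0=1$, and for which sampling with the uniform policy gives full overlap with $B=2A$. Samples may be drawn with the uniform policy or on-policy. In the second case, probing overlap holds with $\pi^e$ uniform.

**Theorem 5.** There is a universal $c>0$ with the following property. Let a randomized learner use $T\le Q$ rounds and output a schedule with at most $K\le Q$ distinct policies. Suppose that, for every model in $\mathcal E$, the schedule is $\delta$-stable with probability at least $1/2$. Then:

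1. $\delta\ge c\iota/D^3$ and $K\ge c\kappa^2/(\delta^2D^6)$.
2. If $\delta\le c\kappa/D^5$, then $T\ge c\tau\kappa/(\delta D^4)$.
3. If also $m\le cSA\iota/(\delta^3D^{17})$, then $T\ge cSA\kappa^3/(m\delta^5D^{25})$.

Moreover:

4. Item 3 remains true if $T\ge2\tau$ is even and success instead means average gap at most $\delta$ over rounds $T/2+1,\dots,T$.
5. For every learner with $T,K\le Q$, there is a model in $\mathcal E$ on which, with probability at least $0.9$, every sufficiently late period of its schedule contains a gap of at least $c\kappa/D^3$.

### C.2 Construction

The symbols $k$ and $n$ are redefined in this appendix. Let $W$ be the largest power of two with $W\le\tau$, and set
$$Z=2^{D/2}\ge4Q,\qquad n=\Big\lfloor\frac{S-2}{D^2}\Big\rfloor\ge30D,\qquad\alpha=\frac{\iota}{50},\qquad\beta=\frac{\alpha}{64D^3}.$$

**Labels.** A *label* is an integer $0\le i<2^D$, and its *level* is $\lfloor i/Z\rfloor$. Place the labels in order at the leaves of a complete binary tree, and identify each node with the set of labels below it. For a leaf $v$, let $\operatorname{pos}(v)$ be its label. For an internal node with children $v_L,v_R$, let $\operatorname{pos}(v)=\min v_R$.

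For a measure $\mu$ on labels with total mass at most $q$, define
$$a^q_v(\mu)=\min\{(\mu(v)-q/2)_+,\ \mu(v_L),\ \mu(v_R)\},$$
omitting the last two terms at leaves. We use four properties.

- **(P1)** At each depth, at most one node has $a_v^q>0$. Also $a^q_v\le q/2$.
- **(P2)** $a_v^q(\mu)\le\mu[0,\operatorname{pos}(v)]$ and $a_v^q(\mu)\le\mu[\operatorname{pos}(v),\infty)$.
- **(P3)** If every tail $\mu[i,\infty)$ changes by at most $\Delta$, then $a^q_v$ changes by at most $2\Delta$.
- **(P4)** If $\mu$ has mass exactly $q$, some node has $a_v^q\ge q/(4D)$.

The first three follow directly from the definition. For (P4), walk down from the root, moving to the heavier child as long as the lighter child has mass below $q/(4D)$. Every node visited has mass at least $3q/4$, and the node where the walk stops has the required value.

**States and keys.** There is one *coarse* copy of the tree for each $q\in\{1,2,4,\dots,W\}$, and one *fine* copy. Each pair of a copy and a depth gets a *panel* of $n$ states. There are at most $D/2$ copies and hence at most $D^2$ panels.

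The initial distribution is uniform over all panel states. From a panel state the process moves to one of two absorbing states, *win* and *lose*. The reward is 1 at *win* and 0 elsewhere. Any remaining states are unreachable.

Each node $v$ of each copy has an independent uniform *key* $z\in\{1,\dots,A\}^n$, which specifies an action for each state in the panel of that node. The *agreement* of a policy with the key is
$$\operatorname{agr}(\pi,z)=\frac1n\sum_s\pi(z(s)\mid s).$$
The level of a key is the level of $\operatorname{pos}(v)$. Set $\operatorname{next}(z)=\operatorname{pos}(v)+1$ for a coarse key, and $\operatorname{next}(z)=(j+1)Z$ for a fine key of level $j$.

**The label of a policy.** Let $\phi(x)=\min\{1,(4x-2)_+\}$. Give each policy a probability distribution $\lambda_\pi$ on labels, defined by
$$\lambda_\pi[i,\infty)=\max\{\phi(\operatorname{agr}(\pi,z)):\operatorname{next}(z)\ge i\},\qquad 1\le i<2^D. \tag{5}$$
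An empty maximum is zero. Let $\ell(\pi)$ be the smallest label in the support of $\lambda_\pi$. Keys with agreement at most $1/2$ do not affect $\lambda_\pi$. On the other hand,
$$\operatorname{agr}(\pi,z)\ge3/4\ \text{ and }\ \ell(\pi)<2^D-1\quad\Longrightarrow\quad\ell(\pi)\ge\operatorname{next}(z). \tag{6}$$

**The response.** Write $\lambda_t=\lambda_{\pi_t}$ and $\ell_t=\ell(\pi_t)$, with $\lambda_t=0$ for $t\le0$. For a parameter $k\le W/2$, let
$$\mu_t=\sum_{j=0}^{W-1}\lambda_{t-j},\qquad\nu_t=\sum_{j=0}^{k-1}\lambda_{t-j}.$$
Let $\mu_t^{q}$ be the top $q$ units of $\mu_t$, that is, $\mu^q_t[i,\infty)=\min\{q,\mu_t[i,\infty)\}$. The key $z$ at node $v$ has *amplitude*
$$a_z(t)=\begin{cases}a^q_v(\mu_t^{q})&\text{in coarse copy } q,\\[3pt] \big(a^k_v(\nu_t)-(\mu_t-\nu_t)[\operatorname{pos}(v),\infty)-\frac{k}{16D}\big)_+&\text{in the fine copy.}\end{cases}$$
We also use a version with the fine copy *switched off*, in which all fine amplitudes are zero and $k$ plays no role.

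In round $t$, action $a$ at panel state $s$ wins with probability
$$\tfrac12+\alpha\max_z\,a_z(t)\,\mathbb 1\{z(s)=a\},$$
where $z$ ranges over the keys of that panel. By (P1), at most one key per panel has positive amplitude, and this probability lies in $[1/2,3/4]$.

A policy's value is half its winning probability. For every key $z$, therefore,
$$\operatorname{agr}(\pi_t,z)<3/4\quad\Longrightarrow\quad\operatorname{gap}(\pi_t,M_t)\ge\frac{\alpha\,a_z(t)}{8D^2}=8D\beta\,a_z(t). \tag{7}$$

### C.3 Preparations for the Proof

**Lemma 2.** For every choice of keys, the response model belongs to $\mathcal E$.

*Proof.* For $1\le j\le W$ and each label $i$, let
$$y_t(j,i)=\sum_{j'=0}^{j-1}\lambda_{t-j'}[i,\infty),\qquad x_t(j,i)=\tfrac\iota4\,\epsilon^{j-1}y_t(j,i).$$
With $x_t(0,i)=0$, we have $x_t(j,i)=\epsilon\,x_{t-1}(j-1,i)+\frac\iota4\epsilon^{j-1}\lambda_t[i,\infty)$. The tails (5) are 4-Lipschitz in $\pi$. For any two histories, this gives
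$$\|x_t-x'_{t'}\|_\infty\le\iota\|\pi_t-\pi'_{t'}\|_\infty+\epsilon\|x_{t-1}-x'_{t'-1}\|_\infty. \tag{8}$$
All entries of $x_t$ lie in $[0,1]$, and $\|x_t-x_{t-1}\|_\infty\le\iota/4$.

Since $\epsilon^{W-1}\ge1/e$, we have $\Delta:=\|y_t-y'_{t'}\|_\infty\le(4e/\iota)\|x_t-x'_{t'}\|_\infty$. By (P3), amplitudes differ by at most $4\Delta$. Hence
$$\operatorname{dist}(M_t,M'_{t'})\le4\alpha\Delta\le\|x_t-x'_{t'}\|_\infty .$$
Assumptions 1 and 2 follow. State occupancies vary by at most a factor of 2 across policies and histories, so the uniform policy gives $B=2A$. ∎

*Remark.* By (8), the response is even Lipschitz in the policy. It can also be written in the Markov form of Rank et al. by storing $x_t$ as the rewards of $W2^D$ extra unreachable states. Then $M_t$ is a function of $(\pi_t,M_{t-1})$ that contracts $\operatorname{dist}$ by $\epsilon$ on the environments that occur, and the samples are unchanged. Unreachable states enter the proof of Lemma 1 only through $\Lambda$. The bounds thus also match in that form, with $S$ counting reachable states.

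The next three lemmas show that a small average gap requires many labels and many levels. In Lemmas 3 and 5, assume that all deployed policies have $\ell_t<2^D-1$. Define the *staleness* of round $t$ by
$$u_t=\mu_t[\ell_t,\infty)\in[1,W].$$
It is at least the number of rounds $t'\in(t-W,t]$ with $\ell_{t'}\ge\ell_t$.

**Lemma 3.** $\operatorname{gap}(\pi_t,M_t)\ge\beta u_t$.

*Proof.* Choose a power of two $q$ with $u_t/2<q\le u_t$. Then $\mu_t^q$ has mass $q$ and is supported on $[\ell_t,\infty)$. By (P4) and (P2), some key $z$ in copy $q$ has amplitude at least $q/(4D)$ and $\operatorname{next}(z)>\ell_t$. By (6), its agreement is below $3/4$. Now apply (7). ∎

Call an interval $I$ of $N$ rounds *regular* if it starts after round $W$ and $N$ is a positive multiple of $W/2$.

**Lemma 4.** Let $I$ be regular, with average staleness at most $U$. Let $f$ be a nondecreasing function of labels whose values on the labels of $I$ and of the preceding $W$ rounds lie in $\{1,\dots,J\}$. Let $1\le\chi\le W/4$, and call $t$ *good* if at most $\chi$ rounds $t'\in(t-W,t]$ have $f(\ell_{t'})\ge f(\ell_t)$. If at least $15N/16$ rounds of $I$ are good, then
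$$J\ge\min\Big\{\frac{N}{11\chi},\ \frac{W^2}{200\,\chi U}\Big\}.$$

*Proof.* Cut $I$ into stretches of $w=W/2$ rounds, and take the $w$ rounds before $I$ as the predecessor of the first stretch. The *median* of a stretch is its $(w/2)$-th largest label. For a round $t$ in a stretch, the window $(t-W,t]$ contains the whole previous stretch.

If the median falls from one stretch to the next, at least $w/2$ rounds of the later stretch have $u_t\ge w/2$. The total staleness is at most $UN$, so there are at most $4UN/w^2$ falls. Each lowers $f(\text{median})$ by at most $J$.

At least three quarters of the stretches in $I$ contain at most $w/4$ rounds that are not good. In such a stretch, at least $w/4$ good rounds have labels at most the median. Each of them has a larger $f$-value than the previous median, since otherwise $w/2+1>\chi$ rounds would count against it. At most $\chi$ of them share an $f$-value, as one sees from the last round with that value. Thus $f(\text{median})$ rises by at least $w/(4\chi)$.

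The total rise is at most $J$ plus the total fall, so
$$\frac{3N}{16\chi}\le J\Big(1+\frac{4UN}{w^2}\Big).$$
Bounding the bracket by twice its larger term proves the claim. ∎

**Lemma 5.** Let the fine copy be on, with $2^{11}D^2U\le k\le W/200$. Let $I$ be regular, with average gap at most $\beta U$. Then the hypotheses of Lemma 4 hold with $f=1+\text{level}$ and $\chi=2k$, for any $J$ that bounds $f$ on the rounds concerned.

*Proof.* By Lemma 3, the average staleness is at most $U$. Call a round *stale* if $u_t\ge k/(16D)$. At most $16DUN/k$ rounds of $I$ are stale. Discard the following rounds of $I$.

- The first $k$ rounds. There are at most $N/100$.
- Any other round $t$ for which $(t-k,t]$ contains at least $k/(4D)$ stale rounds. There are at most $64D^2UN/k\le N/32$.
- Rounds with gap at least $\beta k$. There are at most $UN/k\le N/2^{11}$.

Fewer than $N/16$ rounds are discarded. We show that every remaining round $t$ is good.

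By (P4), some node $v$ has $a_v^k(\nu_t)\ge k/(4D)$. By (P2), at least $k/(4D)$ rounds $t'\in(t-k,t]$ have $\ell_{t'}\le\operatorname{pos}(v)$. One such $t'$ is not stale. Its window contains $(t-W,t-k]$, so
$$(\mu_t-\nu_t)[\operatorname{pos}(v),\infty)\le u_{t'}<\frac{k}{16D}. \tag{9}$$
The fine key $z$ at $v$ therefore has amplitude at least $k/(8D)$. Since the gap is below $\beta k$, (7) gives $\operatorname{agr}(\pi_t,z)\ge3/4$. By (6), $\ell_t$ has a higher level than $\operatorname{pos}(v)$.

By (9), fewer than $k$ rounds in $(t-W,t-k]$ have a level as high as that of $\ell_t$. The last $k$ rounds add at most $k$ more. ∎

It remains to show that new levels are slow to reach. Let $t_j$ be the first round in which $\lambda_t$ has mass at level $j$ or above, so that $t_0=1$. Call an integer $T_0\ge1$ a *safe delay* if, for every sequence of label distributions and every fine key $z$ of level $j$,
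$$m\alpha^2\sum_{t<t_j+T_0}a_z(t)^2\le\frac{nA}{400}. \tag{10}$$
With the fine copy off, $T_0=1$ is safe.

**Lemma 6.** With the fine copy on, each of the following is a safe delay whenever it is positive:
$$T_0=\Big\lfloor\frac{k}{16D}\Big\rfloor,\qquad\qquad T_0=W\Big\lfloor\frac{nA}{400\,m\alpha^2k^3}\Big\rfloor .$$

*Proof.* Let $z$ sit at node $v$, and put $c_t=\nu_t[\operatorname{pos}(v),\infty)$. Then $c_t\le\min\{k,(t-t_j+1)_+\}$. By (P2), $a_z(t)\le(c_t-k/(16D))_+$. This vanishes for $t<t_j+\lfloor k/(16D)\rfloor$, which proves the first claim.

For the second, fix $W/2$ consecutive rounds and a residue class modulo $k$ among them. If $t'<t$ belong to this class, then $(t'-k,t']\subseteq(t-W,t-k]$. Hence
$$a_z(t)\le\Big(c_t-\max_{t'<t}c_{t'}\Big)_+,$$
where the maximum is over earlier rounds of the class and is zero if there are none. These terms telescope to at most $k$. Summing over the $k$ classes and using $a_z\le k/2$ gives $\sum a_z(t)^2\le k^3/2$. Any $W$ consecutive rounds thus contribute at most $k^3$, and rounds before $t_j$ contribute nothing. ∎

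**Lemma 7.** Let $T_0$ be a safe delay. With probability at least $0.9$ over the keys and the learner's run, every policy $\pi$ that is deployed during learning or is output has $\ell(\pi)<2^D-1$, and $\ell(\pi)$ has level at most $T/T_0$.

*Proof.* Fix the learner's random seed. Give it complete trajectories (start state, action, outcome), from which it can simulate its samples. Regard all output policies as proposed at step $T+1$.

*An auxiliary process.* Modify the process so that (5) uses only *open* keys. Amplitudes and the times $t_j$ are computed from the resulting label distributions as before. Let $F_t$ be the largest label with positive mass up to step $t$, with $F_0=-1$. A coarse key at $v$ is open at step $t$ if $\operatorname{pos}(v)\le F_{t-1}$. A fine key of level $j$ is open if $t\ge t_j+T_0$. Whether a key is open is determined by earlier steps, and open keys stay open.

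Let the levels with open fine keys at step $t$ be $0,\dots,o_t-1$. Then $F_t\le\max\{F_{t-1}+1,Zo_t\}$, and so $F_t\le Zo_t+t$ by induction. Since $t\le T+1<Z$, the level of $F_t$ is at most $o_t$. Thus $t_{j+1}\ge t_j+T_0$, and all levels reached are at most $T/T_0<Z-1$. The conclusion of the lemma therefore always holds in the auxiliary process.

A *hit* occurs when a proposed policy has agreement above $1/2$ with a key that is not open. The real and auxiliary processes can be coupled to agree until the first hit. It suffices to bound the probability of a hit in the auxiliary process.

*Change of measure.* Fix a key $z$ and one of the at most $2Q$ proposals, made at step $t$. Condition on all other keys. Let $\mathbb P_0$ be the law of the auxiliary process in which $z$ is omitted from (5) and from the winning probabilities. The amplitudes $a_z(\cdot)$ are still defined. Under $\mathbb P_0$, the transcript is independent of $z$.

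For a trajectory in round $t'$, write $\theta=\alpha a_z(t')\le1/4$. For each state $s$ in the panel of $z$ and each action $a$, start with $Y_{s,a}=1$. When a trajectory begins with $(s,a)$, multiply $Y_{s,a}$ by $1+2\theta$ if it wins and by $1-2\theta$ if it loses. If $\theta>0$, this outcome is a fair coin under $\mathbb P_0$, by (P1).

Let $E$ be the event that $z$ is not open at step $t$. On $E$, the transcript before step $t$, given $z$, has likelihood ratio $\prod_sY_{s,z(s)}$ with respect to $\mathbb P_0$. Also on $E$, the sum of $\theta^2$ over these trajectories is at most $nA/400$. For a fine key this is (10). For a coarse key the sum is zero, because by (P2) a positive amplitude opens the key at the next step.

*A supermartingale.* Let $\psi(y)=3y-2-2\ln y$. For $y>0$ we have $\psi(y)\ge y$, $\psi(y)+2\ge2y$ and $\psi(y)\ge3/4$. Define
$$X_s=\frac1A\Big(2+\sum_a\psi(Y_{s,a})\Big)\ge\frac34 .$$
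Since $2^x\le1+x$ on $[0,1]$, every policy $\pi$ satisfies
$$\frac1A\sum_aY_{s,a}\,2^{\pi(a|s)}\le\frac1A\Big(\sum_aY_{s,a}+\max_aY_{s,a}\Big)\le X_s. \tag{11}$$
A trajectory changes at most one $X_s$. Under $\mathbb P_0$, the expected increase is
$$-\frac{\ln(1-4\theta^2)}A\le\frac{6\theta^2}A\le\frac{8\theta^2}{A}X_s .$$
Hence $\exp(-\frac8A\sum\theta^2)\prod_sX_s$ is a nonnegative supermartingale. Its initial value is $(1+2/A)^n\le(5/4)^n$.

Now use $\mathbb 1\{\operatorname{agr}(\pi,z)>1/2\}\le2^{-n/2}\prod_s2^{\pi(z(s)|s)}$, average over $z$, and apply (11). The probability that the chosen proposal hits $z$ is at most
$$2^{-n/2}\,\mathbb E_0\Big[\mathbb 1_E\prod_sX_s\Big]\le2^{-n/2}\,e^{n/50}\,(5/4)^n\le e^{-n/10}.$$
There are at most $2^{2D}$ keys and at most $2^D$ proposals. Since $n\ge30D$ and $D\ge4$, the probability of any hit is at most $(2/e)^{3D}<0.1$. ∎

### C.4 Proof of Theorem 5

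Put $U=2\delta/\beta=6400D^3\delta/\iota$, and recall that $W>\tau/2$. In items 1–4 the learner succeeds with probability at least $1/2$. Hence, for each version of the construction and each safe delay, some choice of keys and some run satisfy both the success condition and the conclusion of Lemma 7. We argue on such a run. When a $\delta$-stable schedule is looped, there are arbitrarily long regular intervals, starting $W$ rounds into the loop, with average gap at most $2\delta=\beta U$.

*Item 1.* Switch the fine copy off. Lemma 3 and $u_t\ge1$ give $\delta\ge\beta$. This is the first claim, and it lets us assume $U\ge2$ in items 2 and 3.

Let $f$ be the rank of a label among the labels of the schedule, so that $J\le K$. By Lemma 3 and Markov's inequality, at least $15/16$ of the rounds of the interval have $u_t\le16U$. These rounds are good for $\chi=16U$. If $16U\le W/4$, Lemma 4 with $N\to\infty$ gives $K\ge W^2/(3200U^2)$. Otherwise $K\ge1>W^2/(4096U^2)$. In both cases $K\ge c\kappa^2/(\delta^2D^6)$.

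*Items 2 and 3.* Switch the fine copy on, with $k=\lceil2^{11}D^2U\rceil=\Theta(D^5\delta/\iota)$. The condition $\delta\le c\kappa/D^5$ ensures $k\le W/200$. For a safe delay $T_0$, Lemma 7 allows $J=\lfloor T/T_0\rfloor+1$. Lemmas 4 and 5 with $N\to\infty$ give
$$J\ge\frac{W^2}{400\,kU}\ge2,\qquad\text{and so}\qquad T\ge\frac{T_0W^2}{800\,kU}. \tag{12}$$
The first delay in Lemma 6 is at least $k/(32D)$, which gives item 2.

For item 3, note that $n\ge S/(2D^2)$ and $\alpha^2k^3=\Theta(D^{15}\delta^3/\iota)$. The condition on $m$ therefore makes the second delay positive, and hence at least $WnA/(800m\alpha^2k^3)$. Then (12) gives
$$T=\Omega\Big(\frac{W^3nA}{m\alpha^2k^4U}\Big)=\Omega\Big(\frac{SA\kappa^3}{m\delta^5D^{25}}\Big).$$

*Item 4.* The version with the fine copy off again gives $\delta\ge\beta$. Now use the construction and delay of item 3, for which $T_0\ge W$. The second half of the run contains a regular interval of $N\ge T/4$ rounds, and its average gap is at most $2\delta$. We have
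$$J\le\frac TW+1\le\frac{2T}{W}<\frac{T}{88k}\le\frac N{22k}.$$
The minimum in Lemma 4 must therefore be its second term. So (12) holds, and the bound follows as in item 3.

*Item 5.* Switch the fine copy off. By averaging, some fixed choice of keys satisfies the conclusion of Lemma 7 with probability at least $0.9$. Once the loop has run for $W$ rounds, each round that deploys a policy with the schedule's smallest label has $u_t=W$. By Lemma 3, its gap is at least $\beta W\ge c\kappa/D^3$. ∎
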